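# Counterexample Sets of Two-Level Lattice Neural Networks and Unions of Convex Polytopes in Higher Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study the set of inputs on which a Two-Level Lattice (TLL) Neural Network (NN) violates a lower bound. With $M$ selector sets of size at most $m$, this set is the complement of a union of $M$ convex polyhedra in $\mathbb R^n$, each with at most $m$ facets. Nearly tight bounds on the complexity of such unions are classical for $n\le3$. Beyond that, the published bound is $O(M^nm^{\lfloor n/2\rfloor})$, the size of the entire arrangement.

We show that, in general position, the leading term can be reduced by a factor of nearly $M^2$ for every $n\ge6$, and nearly $M^3$ for every even $n\ge10$. We also give a construction with $\Omega(M^{\lfloor 3n/4\rfloor}m^{n/2})$ vertices for every even $n$. Up to logarithmic factors, this determines the worst-case complexity for all $M$ and $m$ when $n\le7$, and for $m\ge M^3$ when $n=8,9,10,12$.

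## 1 Introduction

The verifier Fast BATLLNN of Ferlez, Khedr and Shoukry [10] rests on an asymmetry of the TLL architecture. The inputs that violate an upper bound form a union of $M$ convex sets, which linear programming handles directly. The inputs that violate a lower bound form the *complement* of such a union. Fast BATLLNN searches this complement by enumerating the $O(N^n)$ regions cut out by the network's $N$ local linear functions. Most of those regions need not reflect any feature of the counterexample set. It is therefore natural to ask how complicated the set itself can be.

In this paper, we answer this question in a range of dimensions. Every union of convex polyhedra arises from a TLL NN, so the question is equally one about the combinatorial complexity of such unions. In dimension six, for example, the answer is
$$M^6+M^5m^2+M^4m^3$$
up to logarithmic factors. By comparison, the arrangement of the polyhedra can have order $M^6m^3$ vertices, and that of their facet hyperplanes can have order $M^6m^6$.

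The main idea is to count homology classes instead of faces. The resulting counts obey a simple inequality under deletion of a polyhedron. They also obey an exchange inequality, which comes from planarity. Alternating the two reduces the count of all vertices to the count of vertices that involve fewer polyhedra.

The results have three restrictions:

- We assume general position.
- The parameter $m$ bounds the number of facets of each polyhedron, rather than their average.
- We conjecture that our construction is optimal up to logarithmic factors in every dimension, but we prove this only in the cases listed after Theorem 1.

**Related work:** Aronov and Sharir [5] proved the tight bound $\Theta(M^2+Mm\,\alpha(M))$ in the plane, where $\alpha$ is the inverse Ackermann function. Aronov, Sharir and Tagansky [6] proved $O(M^3+M^2m\log M)$ in three dimensions; see [2] for a survey. For $n\ge4$, the best published general bound we know is the tight bound for the whole arrangement [3].

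Several of our tools adapt earlier ones. Our homology classes play the role of the "popular faces" of [4], and our sampling recurrence follows Clarkson and Shor [9] and Tagansky [15]. Identifying a vertex as the optimum of a linear program follows [3, 14]. Our construction combines products of polygons, as in [3], with the staircases familiar from unions of axis-parallel boxes (cf. [7]).

## 2 Preliminaries

### 2.1 Notation

The dimension $n\ge2$ is fixed, and $h=\lfloor n/2\rfloor$. We write $A\lesssim B$ for $A=O(B)$, with constants depending only on $n$. We put $\Lambda=\log(2M)$.

### 2.2 Two-Level Lattice Neural Networks

A scalar TLL NN with local linear functions $\ell_1,\dots,\ell_N$ and selector sets $s_1,\dots,s_M$ computes
$$\mathcal N(x)=\max_{1\le j\le M}\ \min_{i\in s_j}\ell_i(x).$$
Its **counterexample set** for a lower bound $a$ on an input polytope $P_X$ is
$$\{x\in P_X:\mathcal N(x)<a\}=P_X\setminus\bigcup_jP_j,\qquad P_j=\bigcap_{i\in s_j}\{\ell_i\ge a\}.\tag{1}$$

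### 2.3 Arrangements of Polytopes

Let $\mathcal P$ be a family of at most $M$ bounded, full-dimensional convex polytopes in $\mathbb R^n$, each with at most $m$ facets. We assume that it is **generic**: facet hyperplanes with a common point have linearly independent normals. Unbounded polyhedra can be cut off by large generic simplices, which adds at most $n+1$ facets to each and loses no vertex.

**Definition 1 (Faces).** The polytope to which a facet belongs is its **owner**. Let $\Phi$ be a set of facets.

- The **excess** of $\Phi$ is $|\Phi|$ minus the number of its owners.
- A facet in $\Phi$ is **single** if its owner has no other facet in $\Phi$.
- $F_\Phi$ is the set of points that lie on every facet in $\Phi$ and on no other facet of their owners. In particular, $F_\emptyset=\mathbb R^n$.
- For $\Phi\ne\emptyset$, a **face** with facet set $\Phi$ is a connected component of what remains of $F_\Phi$ after all other polytopes are removed.

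A set of excess $g$ has at most $2g$ facets that are not single. Adding facets never decreases the excess.

**Definition 2 (Vertices).** A **vertex** is a point on $n$ facets, and its excess is the excess of that set of facets. Its **depth** is the number of polytopes that contain it in their interior. It is **visible** if its depth is zero. We write $V_g$ for the number of visible vertices of excess $g$.

Every face has a visible vertex in its closure, and a vertex is incident to $O(1)$ faces. It thus suffices to count visible vertices.

**Lemma 1.**

(a) There are $O(M^{n-g}m^h)$ vertices of excess at least $g$.

(b) The number of vertices of excess greater than $g$ and depth at most $n$ is at most $4^n$ times the maximum of $\sum_{g'>g}V_{g'}$ over subfamilies of $\mathcal P$.

*Proof.* A vertex as in (a) is a vertex of the intersection of at most $n-g$ polytopes. Each such intersection has $O(m^h)$ faces by the Upper Bound Theorem [12]. For (b), keep each polytope independently with probability $1/2$. Each vertex in question becomes a visible vertex with probability at least $4^{-n}$. ∎

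### 2.4 Two Standard Tools

The facet hyperplanes divide $\mathbb R^n$ into relatively open cells. Let $T=K\setminus D$, where $D\subseteq K$ are compact unions of cells. We write $H_*(T)=H_*(K,D;\mathbb F_2)$. This is the homology of the chain complex spanned by the cells of $T$ (Borel–Moore homology), so it depends only on $T$. If a union of cells $T_0$ is closed in $T$, there is an exact sequence
$$\cdots\to H_q(T_0)\to H_q(T)\to H_q(T\setminus T_0)\xrightarrow{\ \partial\ }H_{q-1}(T_0)\to\cdots.\tag{2}$$

Next, let $Z$ be a simple $e$-dimensional polytope with inward facet normals $a_f$, and let $u$ be generic. At a vertex $w$, write $u=\sum_{f\ni w}\mu_f(w)a_f$, and let $\Delta_w$ be the absolute determinant of these normals. The Brion–Lawrence identities [8, 11] state that
$$\sum_w\frac{\langle u,w\rangle^i}{\Delta_w\prod_{f\ni w}\mu_f(w)}=0\qquad(0\le i<e).\tag{3}$$

## 3 Problem Formulation

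**Problem 1.** Determine $U_n(M,m)$, the largest number of visible vertices of a generic family of at most $M$ polytopes in $\mathbb R^n$ with at most $m$ facets each.

Our main result is as follows. Put
$$L_n(M,m)=\max_{0\le i\le h}M^{\,n-\lceil i/2\rceil}m^i.$$

**Theorem 1.** For every $n\ge2$, and all $M$ and $m$ larger than a constant depending on $n$,
$$U_n(M,m)=\Omega(L_n(M,m)).$$
Moreover,
$$U_n(M,m)\lesssim\begin{cases}M^n+M^{n-1}m^h\Lambda&\text{for } n\ge2,\\[2pt] M^n+M^{n-1}m^{(h+1)/2}\Lambda+M^{n-2}m^h\Lambda^{n-1}&\text{for } n\ge6,\\[2pt] M^nm^{h-1}+M^{n-3}m^h\Lambda^{n-1}&\text{for even } n\ge10.\end{cases}$$

The bounds agree up to powers of $\log M$ in the following cases.

| $n$ | Order of $U_n(M,m)$ | Range |
|---|---|---|
| 4, 5 | $M^n+M^{n-1}m^2$ | all $M,m$ |
| 6, 7 | $M^n+M^{n-1}m^2+M^{n-2}m^3$ | all $M,m$ |
| 8, 9 | $M^n+M^{n-2}m^4$ | $M\le m^{3/2}$ or $M\ge m^{5/2}$ |
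| 10 | $M^7m^5$ | $m\ge M^3$ |
| 12 | $M^9m^6$ | $m\ge M^3$ |

## 4 Unions of Polytopes: Theory

We first prove the upper bounds and then the lower bound. At the end of the section we return to TLL NNs.

### 4.1 Proving the Upper Bounds

By Lemma 1(a), vertices of large excess are few. We therefore fix $g$ with $n\ge2g+2$ and bound $V_g$ in terms of vertices of larger excess. Call a vertex **outer** if its excess is greater than $g$ and its depth is at most $n$. Let $\omega$ be the number of outer vertices.

**Definition 3 (Configurations).** A **configuration** $(\Phi,S)$ consists of a set $\Phi$ of facets of excess $g$ and a set $S$ of polytopes owning no facet of $\Phi$, not both empty. It has **type** $(j,q)$ if $\Phi$ has $j$ single facets and $q=n-|\Phi|-|S|\ge0$. With $\mathcal R$ denoting the remaining polytopes, put
$$K=\overline{F_\Phi}\cap\bigcap S,\qquad T(\Phi,S)=\Big(F_\Phi\cap\bigcap S\Big)\setminus\bigcup\mathcal R,\qquad \beta(\Phi,S)=\dim H_q(T(\Phi,S)).$$
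Finally, $B_{j,q}$ is the sum of $\beta(\Phi,S)$ over all configurations of type $(j,q)$.

Such a configuration involves exactly $n-g-q$ polytopes. If $K$ is nonempty, it is a simple polytope of dimension $q+|S|$. The set $D=K\setminus T(\Phi,S)$ is a union of some facets of $K$ and of the convex sets $K\cap Q$ for $Q\in\mathcal R$.

Let $\omega(\Phi,S)$ count the outer vertices that lie in $K$ and in the interior of no member of $\mathcal R$. An outer vertex lies on $n$ facets and in at most $2n$ polytopes, so
$$\sum_{(\Phi,S)}\omega(\Phi,S)\lesssim\omega.\tag{4}$$
A visible vertex of excess $g$ has at least $n-2g\ge2$ single facets. It gives a configuration with $S=\emptyset$, $q=0$ and $\beta=1$. Hence
$$V_g\le\sum_{j\ge2}B_{j,0}.\tag{5}$$

#### 4.1.1 Deleting Polytopes

Let $Q\in\mathcal R$. Apply (2) to the set $T(\Phi,S)$ of the family $\mathcal P\setminus\{Q\}$ and its closed intersection with $Q$. This gives
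$$\beta_{\mathcal P}(\Phi,S)\le\beta_{\mathcal P\setminus\{Q\}}(\Phi,S)+\beta_{\mathcal P}(\Phi,S\cup\{Q\}),\tag{6}$$
where the last term is absent if $q=0$.

**Lemma 2.** We have $B_{j,q}\lesssim M^nm^h$ and $B_{j,1}\lesssim M^{n-g}m^{2g+j}+\omega$.

*Proof.* Iterating (6) bounds $\beta(\Phi,S)$ by a sum of terms $\beta(\Phi,S')$ with $S'\supseteq S$, each computed with $\mathcal R=\emptyset$. In such a term, $D$ is a subcomplex of $K$, so the term is at most the number of faces of $K$. These are faces of an intersection of at most $n$ polytopes, and each face of each such intersection is counted $O(1)$ times. This proves the first bound.

For $q=1$, we have $\beta=\dim H_1(K,D)$, which is at most the number of components of $D$. At most $M$ components meet $\bigcup\mathcal R$. Every other component contains a facet of $K$ on the relative boundary of $F_\Phi$, and therefore an outer vertex. Thus $\beta\le M+\omega(\Phi,S)$. There are $O(M^{n-g-1}m^{2g+j})$ configurations of type $(j,1)$, so (4) gives the second bound. ∎

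For $1\le t\le M$, keep each polytope independently with probability $p=t/M$. Write $B_{j,q}(t)$, $V_g(t)$ and $\omega(t)$ for the expectations over this sample. Each fixed $c$-th moment of the sample size is $O(t^c)$. Our deterministic bounds therefore hold in expectation with powers of $M$ replaced by powers of $t$. In particular, $B_{j,q}(1)\lesssim m^h$.

**Proposition 1 (Deletion).** Let $q\ge1$ and $r=n-g-q$. For $1\le t_0\le t\le M$,
$$B_{j,q}(t)\le\Big(\frac t{t_0}\Big)^rB_{j,q}(t_0)+n\int_{t_0}^t\Big(\frac t\tau\Big)^rB_{j,q-1}(\tau)\,\frac{d\tau}\tau.$$

*Proof.* Let $b_{\Phi,S}(p)$ be the expectation of $\beta(\Phi,S)$, conditioned on keeping its $r$ polytopes. Then $B_{j,q}=p^r\sum b_{\Phi,S}(p)$. The derivative $b'_{\Phi,S}$ is the sum, over $Q\in\mathcal R$, of the expected value of $\beta$ with $Q$ minus that without $Q$. By (6), it is at most $\sum_Qb_{\Phi,S\cup\{Q\}}$. Each configuration of type $(j,q-1)$ occurs in at most $n$ of these sums. Hence
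$$\frac d{dp}\big(p^{-r}B_{j,q}\big)\le n\,p^{-r-1}B_{j,q-1}.$$
Integrating gives the claim. ∎

#### 4.1.2 Exchanging a Facet for a Dimension

The exponent $r$ in Proposition 1 improves as $q$ grows, but the proposition lowers $q$. We now raise $q$ again, at the price of one single facet.

Call a face of dimension at most two **plain** if its facet set has excess $g$ and its closure contains no outer vertex. Along the boundary of a plain face, all additional facets belong to new and distinct owners. A plain 2-face therefore has only convex angles and is a convex polygon. The **sides** of a plain edge or polygon are its endpoints or edges, respectively. They are plain as well.

**Lemma 3 (Peeling).** Let $q\in\{0,1\}$, and let $\Psi$ be a set of $n-2q-1$ facets of excess $g$. Consider only faces whose facet sets contain $\Psi$, and let $\omega_\Psi$ be the number of outer vertices among them. There is a sequence $W_1,W_2,\dots$ of plain $(q+1)$-faces such that:

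1. each $W_i$ has at most 15 sides that are not sides of an earlier member;
2. all but $42\,\omega_\Psi$ of the plain $q$-faces are sides of some $W_i$.

*Proof.* For $q=0$, list all plain edges. Each plain vertex is an endpoint of an edge with facet set $\Psi$. That edge is either plain or ends at an outer vertex.

Let $q=1$. Start with the set $\mathcal X$ of all plain edges. While some plain polygon has between 1 and 15 sides in $\mathcal X$, append it to the sequence and remove its sides from $\mathcal X$. Property 1 holds, and it remains to bound the final size of $\mathcal X$.

Let $Y$ be the three-dimensional set obtained from $\overline{F_\Psi}$ by removing the interiors of the other polytopes. Near a boundary point, take the at most three additional facet equations as coordinates. With suitable signs, $Y$ is locally closed under increasing any of them. Hence $\partial Y$ is a closed polyhedral surface.

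Three face angles meet at each vertex, so its curvature (angle defect) exceeds $-4\pi$. A vertex that is not outer is a convex corner of $Y$ and has positive curvature. Fix a component $\Sigma$ of $\partial Y$ containing $E>0$ edges of $\mathcal X$ and $o$ outer vertices. By Gauss–Bonnet and $\chi(\Sigma)\le2$,
$$\chi(\Sigma)\ge-2o,\qquad\text{and the non-outer vertices have total curvature at most }4\pi(1+o).\tag{7}$$

Draw the dual multigraph of these $E$ edges on $\Sigma$. It has one node in each of the $k\ge2$ incident 2-faces, and no loops. Call a complementary region a *bigon* if it is a disc whose boundary walk has length two.

The two edges crossed by the boundary of a bigon, which may coincide, lie between the same two 2-faces. They therefore lie on one line. The direction of this line is parallel along the whole boundary of the bigon, so the holonomy is trivial. The enclosed curvature is thus a multiple of $2\pi$. The bigon contains an endpoint of a crossed edge. If it contains no outer vertex, its curvature is positive, and hence at least $2\pi$. By (7), the number $b$ of bigons satisfies
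$$b\le o+2(1+o)=3o+2.$$

At most $(2E+b)/3$ regions are discs, and all other regions have nonpositive Euler characteristic. Therefore
$$-2o\le\chi(\Sigma)\le k-E+(2E+b)/3,$$
which gives $E\le3k+9o+2\le4k+9o$.

At most $3o$ of the $k$ faces are not plain. Each plain one has at least 16 sides in $\mathcal X$. So $k\le E/8+3o$, and $E\le42o$. Summing over $\Sigma$ finishes the proof. ∎

**Proposition 2 (Exchange).** If $q\in\{0,1\}$ and $j>q$, then
$$B_{j,q}\lesssim B_{j-1,q+1}+\omega.$$

*Proof.* A **corner** of a configuration $(\Phi,S)$ is a plain face whose facet set consists of $\Phi$ and one facet from each member of $S$. A corner $X$ lies in $T(\Phi,S)$, and its boundary lies in $\bigcup\mathcal R$. It therefore defines a class $[X]$ in the homology group whose dimension is $\beta(\Phi,S)$.

*Step 1: For $q\in\{0,1\}$, corners span $H_q(T(\Phi,S))$ up to codimension $O(\omega(\Phi,S))$.*

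Let $q=0$. The group $H_0(K,D)$ vanishes unless $D=\emptyset$, and in that case any vertex of $K$ generates it. This vertex either uses exactly one facet of each member of $S$, and is a corner, or is outer.

Let $q=1$, and let $K^1$ be the 1-skeleton of $K$. Consider the exact sequence
$$H_1(K^1\cup D,D)\to H_1(K,D)\to H_1(K,K^1\cup D).$$
The dimension of the last group is the number of components of $D$ that miss $K^1$. Such a component is a union of sets $K\cap Q$. Take an extreme point $x$ of its convex hull. Then $x$ is a vertex of some $K\cap Q$. Since $x\notin K^1$, at least two of its facets belong to $Q$, so its excess exceeds $g$. It is not interior to a member of $\mathcal R$, since it would then be an extreme point of $K$. There are thus at most $\omega(\Phi,S)$ such components.

Classes coming from the first group are sums of segments, each a component of the intersection of $T(\Phi,S)$ with an open edge of $K$. Such an edge either uses exactly one facet of each member of $S$ or has excess greater than $g$. Each segment is therefore a corner or has an outer endpoint. There are $O(\omega(\Phi,S))$ segments of the latter kind, which proves Step 1.

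*Step 2: Passing from a corner to its side is a linear map.*

Let $(\Phi',S)$ have type $(j-1,q+1)$, and let $f$ be a facet of one of its remaining polytopes $Q$. The disjoint union of $T(\Phi',S)$ and $T(\Phi'\cup\{f\},S)$ is locally closed, because the union of $\mathbb R^n\setminus Q$ and the relative interior of $f$ is locally closed. The second set is closed in this union. So (2) provides a linear map
$$\partial_f:H_{q+1}(T(\Phi',S))\to H_q(T(\Phi'\cup\{f\},S)).$$
A corner $W$ of $(\Phi',S)$ is convex, so it has at most one side $X$ on $f$. We have $\partial_f[W]=[X]$ if this side exists, and $\partial_f[W]=0$ otherwise.

*Step 3: Comparing ranks.*

Fix a set $\Phi_0$ of excess $g$ with $j-q-1$ single facets. Fix also a set $S$ of other polytopes with $|\Phi_0|+|S|=n-2q-1$. Put
$$\mathcal H=\bigoplus_\Phi H_q(T(\Phi,S)),\qquad\mathcal H'=\bigoplus_{\Phi'}H_{q+1}(T(\Phi',S)).$$
Here $\Phi$ and $\Phi'$ extend $\Phi_0$ by $q+1$ and $q$ single facets, respectively, with owners outside $S$.

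For every choice of one facet from each member of $S$, apply Lemma 3 to the set $\Psi$ consisting of $\Phi_0$ and the chosen facets. Concatenate the resulting sequences. Let $\mathcal H_i\subseteq\mathcal H$ be spanned by the classes of the sides of $W_1,\dots,W_i$. Each step increases $\dim\mathcal H_i$ by at most 15.

Suppose $[W_i]$ lies in the span of the earlier classes in $\mathcal H'$. Project this relation to the summand containing $[W_i]$ and apply the maps $\partial_f$. This shows that the class of every side of $W_i$ already lies in $\mathcal H_{i-1}$, so the dimension does not increase. Hence $\dim\mathcal H_i\le15\dim\mathcal H'$ for all $i$. By Step 1 and Lemma 3,
$$\dim\mathcal H\le15\dim\mathcal H'+42\sum_\Psi\omega_\Psi+O\Big(\sum_\Phi\omega(\Phi,S)\Big).$$

Now sum over $(\Phi_0,S)$. Every configuration of type $(j,q)$ appears on the left. Every configuration of type $(j-1,q+1)$, and every outer vertex, is counted $O(1)$ times on the right. ∎

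#### 4.1.3 Solving the Recurrences

**Proposition 3.** Put $\nu=n-g$.

(a) If $n\ge2g+2$, then $V_g\lesssim M^\nu m^{2g}+M^{\nu-1}m^h\Lambda$.

(b) If $h\ge2g+3$, then, with $\theta=(h+2g+1)/2$,
$$V_g\lesssim M^\nu m^{2g}+M^{\nu-1}m^\theta\Lambda+M^{\nu-2}m^h\Lambda^{n-1}.$$

*Proof.* Proposition 2 with $q=0$, together with Lemma 2 and (5), gives
$$B_{1,0}(t)\lesssim t^\nu m^{2g}+\omega(t),\qquad V_g\lesssim\sum_{j=1}^{n-1}B_{j,1}+\omega.\tag{8}$$
Proposition 2 with $q=1$, followed by Proposition 1 with $q=2$ and $t_0=1$, gives for $j\ge1$
$$B_{j+1,1}(t)\lesssim\omega(t)+t^{\nu-2}m^h+\int_1^t(t/\tau)^{\nu-2}B_{j,1}(\tau)\,\frac{d\tau}\tau.\tag{9}$$

(a) Lemma 1(a) gives $\omega(t)\lesssim t^{\nu-1}m^h$. By (8) and Proposition 1 with $q=1$ and $t_0=1$,
$$B_{1,1}(t)\lesssim t^\nu m^{2g}+t^{\nu-1}m^h\Lambda.$$
Both exponents of $t$ exceed $\nu-2$. So (9) transfers this bound to every $B_{j,1}$ with $j\ge1$, and (8) finishes the proof.

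(b) Part (a) for excess $g+1$, together with Lemma 1, gives
$$\omega(t)\lesssim t^{\nu-1}m^{2g+2}+t^{\nu-2}m^h\Lambda.$$
Note that $\theta\ge2g+2$. Define
$$G_j(t)=t^\nu m^{2g}+t^{\nu-1}m^\theta\Lambda+t^{\nu-2}m^h\Lambda^j,\qquad t_0=m^{h-\theta}.$$

For $t\le t_0$ we have $t^\nu m^{2g+1}\le t^{\nu-2}m^h$. Lemma 2 then yields
$$B_{1,1}(t)\lesssim t^{\nu-1}m^{2g+2}+t^{\nu-2}m^h\Lambda.$$
For $t>t_0$, apply Proposition 1 starting at $t_0$. Its first term is $O(t^{\nu-1}m^\theta\Lambda)$. By (8), its integral is at most a constant times
$$t^\nu m^{2g}+t^{\nu-1}m^{2g+2}\Lambda+t^{\nu-1}m^h\Lambda/t_0.$$

Thus $B_{1,1}\lesssim G_1$ in both ranges. Induction with (9) gives $B_{j,1}\lesssim G_j$, and (8) finishes the proof. ∎

The first upper bound of Theorem 1 follows from (a) with $g=0$ and Lemma 1(a). The second follows from (b) with $g=0$, (a) with $g=1$, and Lemma 1(a).

#### 4.1.4 Even Dimensions

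Let $n=2h\ge10$. Apply Proposition 3(b) with $g=1$, Proposition 3(a) with $g=2$, and Lemma 1(a) for larger excess. Since $(h+3)/2\le h-1$, we obtain
$$\sum_{g\ge1}V_g\lesssim M^nm^{h-1}+M^{n-3}m^h\Lambda^{n-1}.\tag{10}$$
Only $V_0$ remains. From now on "outer" refers to $g=0$, and $V_0^{(1)}$ denotes the number of vertices of excess zero and depth one.

**Proposition 4.** $hV_0\le V_0^{(1)}+O(\omega+M^nm^{h-1})$.

*Proof.* Fix a generic vector $u$. At each vertex, expand $u$ in the outward normals of its $n$ facets. Call the vertex **balanced** if exactly $h$ coefficients are negative.

Suppose fewer than $h$ are negative. Then the vertex uniquely maximizes $\langle u,\cdot\rangle$ over the intersection of its owners with the facets that have negative coefficients. It is therefore determined by at most $n$ polytopes and $h-1$ of their facets. The same argument with $-u$ applies if more than $h$ are negative. So only $O(M^nm^{h-1})$ vertices are unbalanced.

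Fix $Q\in\mathcal P$, and let $Y$ be $Q$ minus the interiors of the other polytopes. Let $\mathcal W$ be the set of vertices of excess zero in $Y$. These are the visible ones on $\partial Q$ and those of depth one inside $Q$. Near each $w\in\mathcal W$, the set $Y$ is a simplicial cone. Expand $u=\sum_f\mu_f(w)a_f$ in the inward normals of this cone. Compared with the earlier expansion, only the coefficient of a facet of $Q$ changes sign.

On $\mathbb R^{\mathcal W}$, define
$$\langle\!\langle x,y\rangle\!\rangle=\sum_{w\in\mathcal W}\frac{x(w)y(w)}{\Delta_w\prod_f\mu_f(w)},$$
where $\Delta_w$ is the absolute determinant of the $n$ normals. The weights of all balanced visible vertices have the same sign, $(-1)^{h+1}$. A subspace on which the form vanishes therefore contains no nonzero vector supported on these vertices. Its dimension is at most
$$\#\{w\in\mathcal W: w\text{ has depth one or is unbalanced}\}.\tag{11}$$

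We now construct a large such subspace. Let $v\in\mathcal W$ be visible and balanced, with a negative coefficient at its facet of $Q$ in the earlier expansion. Then $\Psi_v=\{f:\mu_f(v)<0\}$ has $h-1$ members. Let $Z_v$ be the closed $(h+1)$-dimensional face of $Y$ at $v$ that lies on these facets. The point $v$ is a strict local minimum of $\langle u,\cdot\rangle$ on $Z_v$.

Discard $v$ if $Z_v$ contains an outer vertex. Components of the sublevel sets of a face can merge only at outer vertices, since the face is locally convex at all other vertices. Each outer vertex merges $O(1)$ components. So the number of local minima on such a face is at most a constant times its number of outer vertices. Over all $Q$, we discard $O(\omega)$ pairs $(Q,v)$.

For each retained $v$, the face $Z_v$ is closed, connected and locally convex. It is therefore a simple convex polytope, and $v$ is its unique lowest vertex. Define
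$$x_v(w)=\prod_{f\in\Psi_v}\mu_f(w)\quad\text{for }w\in Z_v,\qquad x_v(w)=0\quad\text{otherwise}.$$
Ordering the vertices by height shows that the vectors $x_v$ are linearly independent.

We claim that $\langle\!\langle x_v,x_{v'}\rangle\!\rangle=0$ for all retained $v$ and $v'$, including $v=v'$. Put $I=\Psi_v\cap\Psi_{v'}$ and $J=\Psi_v\cup\Psi_{v'}$. If $Z=Z_v\cap Z_{v'}$ is nonempty, it is a simple polytope of dimension $n-|J|=|I|+2$, and
$$\langle\!\langle x_v,x_{v'}\rangle\!\rangle=\sum_{w\in Z}\frac{\prod_{f\in I}\mu_f(w)}{\Delta_w\prod_{f\notin J}\mu_f(w)}.\tag{12}$$
Here $\Delta_w$ differs by a factor independent of $w$ from the determinant computed within the affine hull of $Z$.

Translate each hyperplane $f\in I$ so that $\langle a_f,\cdot\rangle$ increases on it by a small amount $\varepsilon_f$. This preserves the combinatorial type and the normals of $Z$. It changes $\langle u,w\rangle$ by $\sum_{f\in I}\varepsilon_f\mu_f(w)$. Apply (3) with $i=|I|$ and extract the coefficient of $\prod_{f\in I}\varepsilon_f$. This shows that (12) is zero.

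The number of retained $v$ is thus at most (11). Sum over $Q$. Each balanced visible vertex of excess zero was considered for exactly $h$ choices of $Q$, and each vertex of depth one lies inside exactly one $Q$. ∎

In the sample, $V_0(t)=\sum_vp^n(1-p)^{\operatorname{depth}(v)}$, where $v$ ranges over all vertices of $\mathcal P$ of excess zero. Differentiating and applying Proposition 4 gives
$$t\,\frac{d}{dt}V_0(t)=nV_0(t)-V_0^{(1)}(t)\le hV_0(t)+O\big(\omega(t)+t^nm^{h-1}\big).$$
By (10) and Lemma 1(b), the error term is $O(t^nm^{h-1}+t^{n-3}m^h\Lambda^{n-1})$. We have $V_0(1)\lesssim m^h$ and $n-3>h$. Integrating the derivative of $t^{-h}V_0(t)$ from $1$ to $M$ shows that $V_0$ also satisfies the bound in (10). This proves the third upper bound.

### 4.2 Proving the Lower Bound

The building block is four-dimensional.

**Proposition 5.** For $m\ge3$, there are $3M$ polyhedra in $\mathbb R^4$, each with at most $2m$ facets, that have at least $M^3m^2$ visible vertices. Each of these vertices lies on exactly four facets, and their normals are independent.

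*Proof.* On $\mathbb R^2$, define the convex function
$$\rho(x,y)=\max_{a\in\{1,\dots,m\}}(2ax-a^2)-y.$$
For $b=1,\dots,M$, let $C_b$ be the convex hull of the $m$ points with
$$x=a+\frac b{4M}\quad(a=1,\dots,m),\qquad\rho=\varepsilon(M+1).$$
When $\varepsilon=0$, these points lie inside distinct edges of the region $\{\rho\le0\}$. They are then the only points of $C_b$ with $\rho\ge0$. So for small $\varepsilon>0$, each set $C_b\cap\{\rho\ge0\}$ consists of $m$ small triangles, and all $Mm$ triangles are pairwise disjoint. On each triangle, $\rho$ is affine and reaches $\varepsilon(M+1)$ at the apex.

In $\mathbb R^2\times\mathbb R^2$, take the $2M$ polyhedra $C_b\times\mathbb R^2$ and $\mathbb R^2\times C_b$, together with
$$P_t=\{(z_1,z_2):\rho(z_1)\le\varepsilon t,\ \ \rho(z_2)\le\varepsilon(M+1-t)\},\qquad t=1,\dots,M.$$

Choose $t$ and one triangle in each factor. On the boundaries of these triangles, choose $z_1$ and $z_2$ with $\rho(z_1)=\varepsilon t$ and $\rho(z_2)=\varepsilon(M+1-t)$. The point $(z_1,z_2)$ lies on two facets of $P_t$ and on one facet of each of two cylinders. These four normals are independent.

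The point lies outside the other cylinders because the triangles are disjoint. It violates the first inequality of $P_{t'}$ if $t'<t$, and the second if $t'>t$. There are $M(Mm)^2$ choices. ∎

Now let $i=2a+b\le h$ with $b\in\{0,1\}$. Split $\mathbb R^n$ into $a$ factors $\mathbb R^4$, $b$ factors $\mathbb R^2$, and $n-2i$ factors $\mathbb R$. In these factors place, respectively, the family of Proposition 5, $M$ disjoint $m$-gons, and $M$ disjoint intervals. Extend each set to a cylinder in $\mathbb R^n$.

Products of visible vertices are visible, so their number is at least
$$(M^3m^2)^a(Mm)^bM^{n-2i}=M^{n-\lceil i/2\rceil}m^i.$$
Each lies on exactly $n$ facets with independent normals. It therefore survives truncation by large simplices and a small generic perturbation. Rescaling $M$ and $m$ by constants completes the proof of Theorem 1.

### 4.3 On the Complexity of the Counterexample Set

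Let $P_X$ have $\mathsf N_X$ facets. Adjoin their outer half-spaces to the polyhedra $P_j$ in (1). Call the verification instance generic if the resulting family is generic. In particular, this excludes facets that come from a shared local linear function.

The counterexample set of a generic instance has
$$O\big(U_n(M+\mathsf N_X,\ m+n+1)\big)$$
faces. Conversely, give each facet in Section 4.2 its own local linear function, and let $P_X$ be a large simplex. The resulting counterexample set has $\Omega(L_n(M,m))$ vertices.

The table in Section 3 therefore gives the worst-case complexity of generic counterexample sets when $\mathsf N_X=O(M)$. A generic instance may have $N=Mm$, in which case the arrangement searched in [10] has order $(Mm)^n$ regions.

**Remark 1.** Extending Proposition 2 to every $q$ would allow the recurrence to save further powers of $M$. The obstacle is Lemma 3. Its higher-dimensional analogue resembles the Grünbaum–Kalai–Sarkaria inequality [1]. That inequality concerns simplicial complexes, whereas here many faces may have the same facet set. For $q=1$, the curvature of bigons controls this multiplicity. We do not have a substitute for $q\ge2$.

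## 5 Listing the Vertices

The counterexample set can also be computed without visiting the full hyperplane arrangement. We use the real RAM model with constant-time hashing.

**Proposition 6.** In every fixed dimension, the $V$ visible vertices of a generic family can be listed in time $O\big(Mm\,(L_n(M,m)+V)\big)$.

*Proof.* Fix a generic $u$. From any visible vertex, descending edges of the union lead to a vertex $v$ with no descending edge. The edge that leaves a single facet of $v$ points out of that facet's owner. So every single facet has a positive coefficient when $u$ is expanded in the outward normals at $v$.

Let $\Gamma$ be the set of the other facets of $v$, and put $c=|\Gamma|$. Then $v$ maximizes $\langle u,\cdot\rangle$ over the intersection of $\overline{F_\Gamma}$ with the $n-c$ owners of its single facets.

The set $\Gamma$ has at most $\lfloor c/2\rfloor$ owners. For given owners there are $O(m^{\min(c,h)})$ possibilities for $\Gamma$. They can be listed directly if $c\le h$, and otherwise by pivoting through the intersection of the owners in time $O(m^{h+1})$. The number of linear programs is thus
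$$O\Big(\sum_{c=0}^nM^{n-\lceil c/2\rceil}m^{\min(c,h)}\Big)=O(L_n(M,m)).$$

Each takes $O(m)$ time [13], and its optimum is tested for visibility in time $O(Mm)$. Finally, search the edge graph of the union from all visible vertices found in this way. Following an edge requires intersecting a line with each polytope, which takes $O(Mm)$ time. ∎

In particular, the counterexample set of a generic instance is empty exactly when no listed vertex lies in $P_X$.
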